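# Geometric Expectiles in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric quantiles can be based on any norm, and we ask whether the same is true of geometric expectiles. In a reflexive Banach space of dimension at least two, they are shown to be unique for all indices and distributions if and only if the norm comes from an inner product. For other norms uniqueness is lost beyond a critical magnitude of the index. This magnitude is positive exactly for 2-uniformly convex norms, and its distance to one controls the defect in the parallelogram law with optimal exponent $1/4$. For $L_p$ and Schatten norms it equals $\sqrt{(p-1)(5-p)/(2p-1)}$ if $1\le p\le2$, and zero if $p>2$.

## 1 Introduction

A multivariate risk measure that minimizes an expected loss needs a notion of size for a vector of errors. The Euclidean norm is one possibility. An $\ell_p$ norm changes the weight given to an error concentrated in one business line, while curves and matrices come with $L_p$ and Schatten norms.

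For geometric quantiles this choice causes little difficulty. Chaudhuri (1996) already notes that his definition extends to Banach spaces, where the median had been treated by Kemperman (1987). Quantiles based on $\ell_p$ norms are studied in Chakraborty (2001), and the infinite-dimensional theory is developed in Chakraborty and Chaudhuri (2014).

Herrmann, Hofert and Mailhot (2018) apply Chaudhuri's idea to the expectiles of Newey and Powell (1987). Convexity of their loss function is not obvious, and they derive it from a new inequality for the Euclidean norm, the parallelogram inequality. Frongillo and Kash (2021) strengthen the conclusion to strong convexity. Konen and Paindaveine (2022) replace the square by a general convex function of the Euclidean norm and study convexity and uniqueness in that setting. Konen and Paindaveine (2025) treat existence and robustness in Hilbert spaces. These results all rely on an inner product. Other norms appear in Maume-Deschamps, Rullière and Said (2017), but for a different, non-geometric functional.

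The definition of geometric expectiles makes sense for every norm. This leads to a question that does not seem to have been asked: *for which norms, and up to which confidence level, does it determine a unique point?* We show that the answer is governed by a critical radius $r(V)\in[0,1]$ of the underlying reflexive space $V$. Indices of smaller norm give unique expectiles. At every larger magnitude there are an index and a distribution whose expectiles form a disconnected set. Our main result is that $r(V)=1$ only for inner product spaces, and we prove this in a sharp quantitative form without smoothness assumptions. We also obtain the exact value

$$r(L_p)^2=1-\frac{(2-p)^2}{2p-1},\qquad 1\le p\le 2,$$

which in infinite dimensions cannot be improved by any equivalent norm.

From a geometric perspective, the main result adds to the characterizations of inner product spaces that begin with Jordan and von Neumann (1935), see Amir (1986). The closest one known to us, due to Nikodem and Páles (2011), concerns strong convexity of the squared norm. For smooth norms the square root of the expectile loss has the form of an $(F_0,\beta)$-metric, and convexity conditions for such metrics are given in Javaloyes and Sánchez (2014).

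Section 2 recalls the Euclidean case and Section 3 introduces the critical radius. Section 4 contains the general results, first for the loss function and then for its minimizers. Specific norms are treated in Section 5, and Section 6 concludes.

## 2 Euclidean Geometric Expectiles

The univariate expectile at level $(1+u)/2$, $u\in(-1,1)$, minimizes the expected value of the loss $\frac12|t|(|t|+ut)$. Herrmann et al. (2018) replace the absolute value by the Euclidean norm and $u$ by an element of the open unit ball of $\mathbb R^d$. To state their key result, set

$$D(x,y)=2\|x\|^2+2\|y\|^2-\|x+y\|^2,\qquad W(x,y)=2\|x\|x+2\|y\|y-\|x+y\|(x+y).$$

Their Theorem 4.2 says that the Euclidean norm satisfies

$$\|W(x,y)\|\le\|x-y\|^2.\tag{1}$$

By the parallelogram law the right-hand side equals $D(x,y)$, and in this form (1) yields convexity of the loss.

## 3 Geometric Risk Measures for General Norms

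Throughout, $V$ is a real normed space of dimension at least two. Its dual $V^*$ has norm $\|\cdot\|_*$ and open unit ball $B^*$.

### *3.1 Geometric Value-at-Risk*

The geometric value-at-risk with index $u\in B^*$ is based on the loss $\Phi_u(t)=\frac12(\|t\|+\langle u,t\rangle)$, which is convex for every norm. If $V$ is reflexive and strictly convex, the minimizer exists, and it is unique unless the distribution is concentrated on a line, see Kemperman (1987) and Chakraborty and Chaudhuri (2014). No restriction on the index is needed.

### *3.2 Geometric Expectiles*

For $u\in V^*$ define

$$\Lambda_u(t)=\tfrac12\|t\|\big(\|t\|+\langle u,t\rangle\big).$$

We work under the condition

(C) $X$ is a strongly measurable random element of $V$ with $\mathbb E\|X\|^2<\infty$.

For $u\in B^*$ the set of *geometric expectiles* of $X$ is

$$e_u(X)=\operatorname*{argmin}_{c\in V}\phi(c),\qquad\phi(c)=\mathbb E[\Lambda_u(X-c)].$$

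Two identities will be used repeatedly. The first is

$$\Lambda_u(t)=g_u(t)-\tfrac18\langle u,t\rangle^2,\qquad g_u(t)=\tfrac12\big(\|t\|+\tfrac12\langle u,t\rangle\big)^2,\tag{2}$$

where $g_u$ is convex and continuous for $\|u\|_*\le1$. The second is

$$\tfrac12\Lambda_u(x)+\tfrac12\Lambda_u(y)-\Lambda_u\big(\tfrac{x+y}2\big)=\tfrac18\big(D(x,y)+\langle u,W(x,y)\rangle\big).\tag{3}$$

**Definition 3.1 (Critical radius and convexity constant).** We denote by $r(V)$ and $\gamma(V)$ the largest constants $r,\gamma\ge0$ such that

$$r\|W(x,y)\|\le D(x,y)\quad\text{and}\quad\gamma\|x-y\|^2\le D(x,y)\qquad\text{for all }x,y\in V.\tag{4}$$

By (3) and the Hahn–Banach theorem, $\Lambda_u$ is convex whenever $\|u\|_*\le r(V)$, while every sphere in $V^*$ of larger radius contains a $u$ for which it is not. The number $\gamma(V)$ is the usual constant of 2-uniform convexity, see Ball, Carlen and Lieb (1994), and $V$ is called 2-uniformly convex if $\gamma(V)>0$.

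Taking $y=0$ shows that both constants are at most one. Each is the infimum of its values on the two-dimensional subspaces of $V$.

## 4 Properties of Geometric Expectiles

Section 4.1 studies convexity of the loss. Section 4.2 shows that a failure of convexity always produces a failure of uniqueness, and Section 4.3 treats estimation below the critical radius.

### *4.1 Properties of $\Lambda_u$*

We begin with an infinitesimal form of (4). Call a pair $(t,v)$ with $\|t\|=1$ *regular*, with coefficients $(a,\kappa)$, if

$$\|t+\tau v\|=1+a\tau+\tfrac12\kappa\tau^2+o(\tau^2)\qquad(\tau\to0).$$

Convexity of the norm gives $\kappa\ge0$.

**Lemma 4.1 (Local criterion).** *Let $r,\gamma\in[0,1]$. Then $r\le r(V)$, respectively $\gamma\le\gamma(V)$, holds if and only if all regular pairs satisfy*

$$r\|\kappa t+2av\|\le2(a^2+\kappa),\qquad\text{respectively}\qquad\gamma\|v\|^2\le a^2+\kappa.$$

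*It suffices to check this at $\big((x+\tau v)/\|x+\tau v\|,\,v\big)$ for almost every $\tau$, with $(x,v)$ ranging over a dense subset of $V\times V$.*

*Proof.* At a regular pair the coefficient of $\tau^2$ in the expansion of $2\Lambda_u(t+\tau v)$ is

$$a^2+\kappa+\tfrac12\langle u,\kappa t+2av\rangle.\tag{5}$$

By homogeneity this coefficient is the same at every positive multiple of $t$. The first inequality says that (5) is non-negative for all $\|u\|_*\le r$, so it is necessary.

Conversely, by (2) the restriction of $\Lambda_u$ to a line is a convex function minus a quadratic. Its second derivative is therefore a measure with non-negative singular part, and it is convex once (5) is non-negative almost everywhere on the line. Convexity passes from a dense set of lines to all lines by continuity. For $\gamma$, apply the same argument to $\|x+\tau v\|^2-\gamma\|v\|^2\tau^2$. ∎

Now let $V$ be a plane. We use the classical description of its unit circle by a second order linear differential equation, see Petty and Barry (1962). Choose coordinates in which the unit disc has area $\pi$, and put $\xi(\varphi)=(\cos\varphi,\sin\varphi)$ and $\nu(\varphi)=\|\xi(\varphi)\|$. Since $\nu$ is the support function of the dual disc, $\nu+\nu''$ is a non-negative measure.

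Parametrize the unit circle by $z(\theta)=\xi(\varphi)/\nu(\varphi)$, where $d\theta=\nu^{-2}d\varphi$. The right derivative of $z$ with respect to $\theta$ is $z'=\nu\xi'-\nu'\xi$, and hence

$$z(\theta+\pi)=-z(\theta),\qquad\det(z,z')=1,\qquad dz'=-z\,dK.\tag{6}$$

Here $K$ is the periodic non-negative measure obtained by transporting $\nu(\nu+\nu'')$ to the variable $\theta$. As $z'(\theta)$ is the direction of a supporting line at $z(\theta)$, the functional $\det(\cdot,z'(\theta))$ has norm one.

Let $k$ be the density of the absolutely continuous part of $K$, and let $\bar k=K((0,2\pi])/(2\pi)$. The mass $\int\nu(\nu+\nu'')$ is twice the area of the dual disc. By the Blaschke–Santaló inequality the product of the two areas is at most $\pi^2$, so $0<\bar k\le1$.

**Lemma 4.2 (Planar criterion).** *Let $V$ be a plane and $r,\gamma\in[0,1]$. Then $r\le r(V)$ if and only if, for almost every $\theta$ and all $a,b\in\mathbb R$,*

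$$r\,\|(2a^2+kb^2)z+2ab\,z'\|\le2(a^2+kb^2).\tag{7}$$

*Likewise $\gamma\le\gamma(V)$ if and only if, for almost every $\theta$ and all $a,b\in\mathbb R$,*

$$\gamma\,\|az+bz'\|^2\le a^2+kb^2.\tag{8}$$

*Proof.* At almost every $\theta$ the function $z'$ has derivative $-kz$. There we have $z+\tau z'=(1+\frac12k\tau^2)z(\theta+\tau)+o(\tau^2)$, so that

$$\|z+\tau z'\|=1+\tfrac12k\tau^2+o(\tau^2).\tag{9}$$

By homogeneity $(z,az+bz')$ is regular with coefficients $(a,kb^2)$. Along a line that misses the origin, $\theta$ is a locally bi-Lipschitz function of the line parameter. Null sets thus correspond to null sets, and Lemma 4.1 applies. ∎

A first consequence is that the critical radius is positive exactly for 2-uniformly convex norms.

**Theorem 4.1 (Comparison with uniform convexity).** *Every normed space satisfies $\sqrt{\gamma(V)}\le r(V)\le2\sqrt{\gamma(V)}$.*

*Proof.* We may assume that $V$ is a plane. By (8),

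$$\gamma(V)\|(2a^2+kb^2)z+2abz'\|^2\le(2a^2+kb^2)^2+4ka^2b^2\le4(a^2+kb^2)^2,$$

which is (7) with $r=\sqrt{\gamma(V)}$.

For the upper bound let $r=r(V)>0$. Then $k>0$ almost everywhere, since otherwise (7) fails for $a=1$ and large $b$. Taking $a=1$ and $b=\pm k^{-1/2}$ in (7) shows that the four vectors $\pm\frac32z\pm k^{-1/2}z'$ have norm at most $2/r$. Their convex hull contains every $az+bz'$ with $a^2+kb^2\le1$. This is (8) with $\gamma=r^2/4$. ∎

For $r(V)=1$, Theorem 4.1 only gives $\gamma(V)\ge1/4$. To go further we show that (7) forces $k$ to be almost as large as its own moving average. On a circle this is possible only if $K$ is nearly uniform.

For $0<h<1$ consider the probability densities

$$\omega(\tau)=\frac{2(h-\tau)}{h^2},\qquad\eta(\tau)=\frac{3(h-\tau)^2}{h^3},\qquad\zeta(\tau)=\frac{6\tau(h-\tau)}{h^3}$$

on $(0,h]$, extended by zero. They satisfy $\omega=\frac23\eta+\frac13\zeta$. For $\chi\in\{\omega,\eta,\zeta\}$ write $K_\chi(\theta)=\int\chi(\vartheta-\theta)\,K(d\vartheta)$. Each $K_\chi$ is right-continuous and has mean $\bar k$.

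The signed measure $\mu=K-K_\omega\,d\theta$ has mass zero on $(0,2\pi]$. Its total variation $|\mu|$ on this interval is thus twice the mass of its positive part, and also twice that of its negative part. In the sense of distributions $\eta'=\frac3h(\delta_0-\omega)$, so $dK_\eta=-\frac3h\mu$ and

$$\sup_\theta|K_\eta(\theta)-\bar k|\le\frac3h|\mu|.\tag{10}$$

**Theorem 4.2 (Stability of the parallelogram law).** *There is an absolute constant $C$ such that every normed space satisfies*

$$1-\gamma(V)\le C\,(1-r(V))^{1/4}.$$

*Proof.* It suffices to find an absolute $h_0>0$ such that, for $0<h\le h_0$, every plane with $r(V)\ge r:=1-h^4$ satisfies $\gamma(V)\ge1-O(h)$. All implied constants in this proof are absolute. Put

$$M=\sup_\theta K((\theta,\theta+h])\le2\pi,\qquad\delta=2h^4+2hM,$$

and take $h_0$ small enough that $\delta<1$.

*Step 1: an averaging inequality.* Fix a $\theta$ at which (7) holds, and let $K^\theta=K(\theta+\cdot)$. Put $s(\tau)=\det(z(\theta+\tau),z'(\theta+h))$. Then $|s|\le1$, $s(h)=1$ and $s'(h)=0$. By (6),

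$$s'(\tau)=\int_{(\tau,h]}s\,dK^\theta,\qquad0\le\tau\le h.$$

Hence $|s'|\le M$ and $s\ge1-hM$ on $[0,h]$. Fubini's theorem now gives

$$s(0)+hs'(0)=1+\int_{(0,h]}(h-\tau)s(\tau)\,K^\theta(d\tau)\ge1+\tfrac12(1-hM)h^2K_\omega(\theta).$$

Take $a=1$ and $b=h$ in (7), and bound the norm from below by the functional $\det(\cdot,z'(\theta+h))$. This yields $r\big((2+kh^2)s(0)+2hs'(0)\big)\le2+2kh^2$. With $\rho=r(1-hM)$ we obtain

$$k\,(2-rs(0))\ge\rho K_\omega-2h^2.$$

Since $2-rs(0)\le2-\rho\le1/\rho$ and $\rho^2\ge1-\delta$, it follows that

$$k\ge(1-\delta)K_\omega-2h^2\quad\text{almost everywhere.}\tag{11}$$

*Step 2: $K$ is nearly uniform.* As $K\ge k\,d\theta$ and $\bar k\le1$, inequality (11) bounds the mass of the negative part of $\mu$ by $2\pi(\delta+2h^2)$. By (10),

$$\sup|K_\eta-\bar k|=O(M+h).$$

In particular $K_\eta=O(1)$. Since $\eta\ge3/(4h)$ on $(0,h/2]$, we have $M\le\frac83h\sup K_\eta$. Substituting this back gives

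$$M=O(h),\qquad\delta=O(h^2),\qquad K_\eta=\bar k+O(h).\tag{12}$$

*Step 3: a pointwise bound.* Let $m=\operatorname{ess\,inf}k\in[0,1]$. Then $K_\zeta\ge m$, so $K_\omega\ge\frac23K_\eta+\frac13m$. By (11) and (12), $m\ge\frac23\bar k+\frac13m-O(h)$. Therefore

$$k\ge\bar k-O(h)\quad\text{almost everywhere.}\tag{13}$$

*Step 4: the unit circle is nearly an ellipse.* Fix any parameter value, which after a shift we call $0$, and put $F(\theta)=K((0,\theta])-\bar k\theta$. By Fubini's theorem, $\int_0^\theta K_\eta$ differs from $K((0,\theta])$ by at most $2M$. Hence (12) gives $F=O(h)$ on $[0,2\pi]$. By (6) the function $w=z'+Fz$ is absolutely continuous, and

$$z'=w-Fz,\qquad w'=-\bar kz+Fw-F^2z.$$

Let $|\cdot|$ be the Euclidean norm in which $z(0),z'(0)$ are orthonormal, and let $\lambda=\sqrt{\bar k}\in(0,1]$. Comparing with the system for $F=0$ by Gronwall's inequality, we get in this norm

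$$z(\theta)=\cos(\lambda\theta)\,z(0)+\frac{\sin(\lambda\theta)}\lambda\,z'(0)+O(h),\qquad0\le\theta\le2\pi.$$

From $z(\pi)=-z(0)$ we find $\cos(\lambda\pi)=-1+O(h)$ and $\sin(\lambda\pi)=O(h)$. For small $h_0$ this forces $\lambda=1-O(h)$. Consequently $|z(\theta)|=1+O(h)$ for all $\theta$, which means that

$$\|az(0)+bz'(0)\|^2\le(1+O(h))(a^2+b^2).$$

The base point was arbitrary, and (13) now reads $k\ge1-O(h)$. Thus (8) holds with $\gamma=1-O(h)$. ∎

Proposition 5.2 below shows that the exponent $1/4$ is optimal. The limiting case answers our question at the level of the loss function.

**Corollary 4.1 (Convexity for all indices).** *The function $\Lambda_u$ is convex for every $u\in B^*$ if and only if $V$ is an inner product space.*

*Proof.* The first property means $r(V)=1$, which by Theorems 4.1 and 4.2 is equivalent to $\gamma(V)=1$. This in turn says that $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ for all $x,y$. Replacing $(x,y)$ by $(x+y,x-y)$ gives the reverse inequality. The parallelogram law characterizes inner product spaces by Jordan and von Neumann (1935). ∎

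Without the parallelogram law, the original inequality (1) is a formally different condition from $r(V)=1$. The same method shows that it is equally rigid.

**Proposition 4.1 (Converse of the parallelogram inequality).** *Inequality (1) holds for all $x,y\in V$ if and only if $V$ is an inner product space.*

*Proof.* In an inner product space (1) is the statement $r(V)=1$. For the converse we may assume that $V$ is a plane. Implied constants may now depend on $V$, but not on $\theta$ or $h$.

With $P(t)=\|t\|t$, inequality (1) reads

$$\|P(t+v)+P(t-v)-2P(t)\|\le2\|v\|^2.$$

Each coordinate of $P$ is therefore both semiconvex and semiconcave, and hence of class $C^{1,1}$. So the norm is locally $C^{1,1}$ away from the origin, and $K=k\,d\theta$ with $k$ bounded. Replacing $v$ by $\tau v$ and letting $\tau\to0$ gives $\|\kappa t+2av\|\le2\|v\|^2$ at regular pairs.

Put $N(\tau)=\|z+\tau z'\|$, so that $N'(\tau)=O(\tau)$. For almost every $\theta$, the choice $t=z$, $v=z+hz'$ gives

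$$N(h)^2\ge\|(1+\tfrac12kh^2)z+hz'\|=(1+\tfrac12kh^2)N(h)+O(h^4).$$

On the other hand, Taylor's formula and (6) give

$$z(\theta+h)=(1-\tfrac12h^2K_\omega)z+(h+O(h^3))z'+O(h^4).$$

Taking norms yields $N(h)=1+\frac12h^2K_\omega+O(h^4)$. Together these imply $k\le K_\omega+O(h^2)$, so $|\mu|=O(h^2)$. By (10), $K_\eta=\bar k+O(h)$. Letting $h\to0$ shows that $k=\bar k$ almost everywhere. Thus $z''=-\bar kz$, and the unit circle is an ellipse. ∎

### *4.2 Properties of $e_u$*

Existence of geometric expectiles does not depend on convexity. For uniqueness we rescale the index, as Frongillo and Kash (2021) do in the Euclidean case.

**Theorem 4.3 (Existence and uniqueness).** *Let $V$ be reflexive, let $u\in B^*$ and assume (C). Then $e_u(X)$ is non-empty. If $\|u\|_*<r(V)$, it consists of one point.*

*Proof.* By (2), $\phi$ is a continuous convex function minus a quadratic polynomial in $\langle u,c\rangle$. It is thus weakly lower semicontinuous. It is coercive because $\Lambda_u(t)\ge\frac12(1-\|u\|_*)\|t\|^2$. Reflexivity gives a minimizer.

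If $\|u\|_*<r(V)$, then (4) bounds the right-hand side of (3) from below by

$$\frac\sigma8\|x-y\|^2,\qquad\sigma=\Big(1-\frac{\|u\|_*}{r(V)}\Big)\gamma(V).\tag{14}$$

By Theorem 4.1 we have $\sigma>0$, so $\phi$ is strictly convex. ∎

A non-convex loss could conceivably still have a unique minimizer under every distribution. The next theorem excludes this. That uniqueness under all linear perturbations forces convexity is a familiar principle, see for example Soloviov (1993). Here the perturbations have to be produced by the distribution, and we obtain them from rare, large outcomes.

**Theorem 4.4 (Non-uniqueness).** *Let $V$ be reflexive, and let $u\in B^*$ be such that $\Lambda_u$ is not convex. Then there are a finitely supported $X$ and a closed hyperplane $H$ such that $e_u(X)$ misses $H$ and has points on both sides of it. If $\dim V<\infty$, the law of $X$ can instead be taken to be a finite mixture of non-degenerate normal distributions.*

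*Proof.* Write $f=\Lambda_u$ and note that $u\ne0$. We work with the variable $t=-c$.

*Step 1: linear perturbations.* Choose $t_1,t_2$ with midpoint $t_0$ such that

$$3\beta:=f(t_0)-\tfrac12f(t_1)-\tfrac12f(t_2)>0,$$

and put $s(t)=\langle u,t-t_0\rangle$. By (2), a subgradient of $g_u$ at $t_0$ provides $\ell\in V^*$ with

$$F(t):=f(t)-f(t_0)-\langle\ell,t-t_0\rangle\ge-\tfrac18s(t)^2.$$

Since $F$ is also bounded below, $F\ge-T|s|$ for some $T>0$. For $\lambda\in[0,1]$ set $F_\lambda=F+(1-2\lambda)Ts$. Then $\min_{i=1,2}F_\lambda(t_i)\le-3\beta$, and

$$F_\lambda\ge0\text{ on }\{s=0\},\qquad F_0\ge0\text{ on }\{s\ge0\},\qquad F_1\ge0\text{ on }\{s\le0\}.\tag{15}$$

Up to an additive constant, $F_\lambda=f+\langle m_\lambda,\cdot\rangle$ with $m_\lambda=-\ell+(1-2\lambda)Tu$.

*Step 2: expected gradients.* A continuous convex function on a reflexive space is Fréchet differentiable on a dense set, see Phelps (1993), Chapter 2. By (2) the set $G$ of points where $f$ is Fréchet differentiable is dense. By homogeneity the gradients $\nabla f(y)$, $y\in G$, form a cone.

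The convex hull of this cone is dense in $V^*$. Otherwise, by separation and reflexivity, some $t\ne0$ would satisfy $\langle\nabla f(y),t\rangle\le0$ for all $y\in G$. But $f$ is locally Lipschitz, so as $y\to t$ within $G$, Euler's identity gives $\langle\nabla f(y),t\rangle=2f(y)+o(1)\to2f(t)>0$.

Choose $R\ge\max(\|t_1\|,\|t_2\|)$ such that

$$\tfrac14(1-\|u\|_*)\|t\|^2-(\|\ell\|_*+T+1)\|t\|>\beta\qquad\text{for }\|t\|>R.$$

By the density just proved there are finitely supported $Y_0,Y_1$ with values in $G$ such that

$$\|\mathbb E\nabla f(Y_\lambda)-m_\lambda\|_*\le\min\{1,\beta/(2R)\}$$

for $\lambda=0,1$. The same bound holds for all $\lambda\in[0,1]$ if the law of $Y_\lambda$ is the mixture of those of $Y_0$ and $Y_1$ with weights $1-\lambda$ and $\lambda$.

*Step 3: the distributions.* Let $X_\lambda$ equal $0$ with probability $1/(1+\varepsilon)$, and let it be distributed as $Y_\lambda/\varepsilon$ otherwise. Then $-e_u(X_\lambda)$ is the set of minimizers of

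$$\psi_\lambda(t)=(1+\varepsilon)\,\mathbb E[f(X_\lambda+t)-f(X_\lambda)]=f(t)+\mathbb E\,\frac{f(Y_\lambda+\varepsilon t)-f(Y_\lambda)}\varepsilon.$$

By Fréchet differentiability at the finitely many atoms, we can fix $0<\varepsilon\le1-\|u\|_*$ such that

$$|\psi_\lambda(t)-f(t)-\langle m_\lambda,t\rangle|<\beta\qquad\text{for }\|t\|\le R\text{ and all }\lambda.$$

For $\|t\|>R$, identity (2) and the choice of $R$ give

$$\psi_\lambda(t)\ge f(t)+\langle\mathbb E\nabla f(Y_\lambda),t\rangle-\tfrac\varepsilon8\|t\|^2>\beta=\psi_\lambda(0)+\beta.$$

Hence every $t$ with $\psi_\lambda(t)\le\inf\psi_\lambda+\beta$ satisfies $\|t\|\le R$ and $F_\lambda(t)<\min_iF_\lambda(t_i)+3\beta\le0$. By (15), every such $t$ has

$$s(t)\ne0,\qquad s(t)<0\text{ if }\lambda=0,\qquad s(t)>0\text{ if }\lambda=1.\tag{16}$$

*Step 4: connectedness.* Let $I_\pm$ be the set of $\lambda$ for which $\psi_\lambda$ has a minimizer with $\pm s\ge0$. These sets cover $[0,1]$ by Theorem 4.3, and both are non-empty by (16).

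They are also closed. Indeed, if $\lambda_n\to\lambda$, then $\psi_{\lambda_n}\to\psi_\lambda$ uniformly on bounded sets. Minimizers of $\psi_{\lambda_n}$ are bounded and thus have a weakly convergent subsequence. Its limit minimizes $\psi_\lambda$ by weak lower semicontinuity, and it retains the inequality for $s$.

Hence some $\lambda$ lies in $I_+\cap I_-$. By (16), $X_\lambda$ and $H=\{c:s(-c)=0\}$ have the required properties.

In finite dimensions, replace $X_\lambda$ by $X_\lambda+\tau Z$, where $Z$ is an independent standard normal vector. As $\tau\to0$, the new objective functions converge to $\psi_\lambda$ uniformly in $\lambda$ and on bounded sets, and their minimizers remain uniformly bounded. For small $\tau>0$ these minimizers therefore satisfy $\psi_\lambda\le\inf\psi_\lambda+\beta$, and hence (16). Step 4 applies unchanged. ∎

By (16), no choice of an element of $e_u(X_\lambda)$ depends continuously on $\lambda$. A tie-breaking rule therefore does not remove the problem. Combining the preceding results gives our main conclusion.

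**Corollary 4.2 (Uniqueness characterizes Hilbert spaces).** *Let $V$ be reflexive. Geometric expectiles are unique under (C) whenever $\|u\|_*<r(V)$. For every $r\in(r(V),1)$ there are an index of norm $r$ and a finitely supported $X$ for which $e_u(X)$ is disconnected. In particular, uniqueness holds for all $u\in B^*$ and all $X$ satisfying (C) if and only if $V$ is a Hilbert space.*

*Proof.* Combine the remark after Definition 3.1 with Theorems 4.3 and 4.4 and Corollary 4.1. ∎

### *4.3 Asymptotics and Estimation*

Below the critical radius, the standard argument for strongly convex M-estimators gives an error bound that does not involve the dimension. Let $X_1,X_2,\dots$ be independent copies of $X$, and let $\hat e_n$ minimize $\phi_n(c)=\frac1n\sum_{i=1}^n\Lambda_u(X_i-c)$.

**Corollary 4.3 (Rate of convergence).** *Let $V$ be separable and reflexive, with a norm that is Gateaux differentiable away from the origin. Assume (C) and $\|u\|_*<r(V)$, and write $e_u(X)=\{e\}$. With $\sigma$ as in (14),*

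$$\mathbb E\|\hat e_n-e\|^2\le\frac{4\,\mathbb E\|X-e\|^2}{\sigma^2\gamma(V)\,n}.$$

*Proof.* By (14), $\phi_n$ is $\sigma$-strongly convex, so $\sigma\|\hat e_n-e\|\le\|\nabla\phi_n(e)\|_*$. The vectors $\xi_i=\nabla\Lambda_u(X_i-e)$ are independent and satisfy $\|\xi_i\|_*\le2\|X_i-e\|$. They are centered because $\nabla\phi(e)=0$.

The function $\frac12\|\cdot\|_*^2$ is the conjugate of a $\gamma(V)$-strongly convex function. It therefore has a derivative $J$, and

$$\|\xi+\xi'\|_*^2\le\|\xi\|_*^2+2\langle\xi',J\xi\rangle+\gamma(V)^{-1}\|\xi'\|_*^2.$$

Induction gives $\mathbb E\|\sum_{i\le n}\xi_i\|_*^2\le n\,\mathbb E\|\xi_1\|_*^2/\gamma(V)$, and the claim follows from $\nabla\phi_n(e)=-\frac1n\sum_{i\le n}\xi_i$. ∎

## 5 Illustration

We now compute the critical radius of the classical spaces and show that the estimates of Section 4.1 are sharp.

### *5.1 Analytic Solution for $L_p$ and Schatten Norms*

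Let $L_p$ be any Lebesgue space of dimension at least two. Let $S_p$ be the Schatten class over a Hilbert space of dimension at least two, with norm $\|t\|_p=(\operatorname{tr}|t|^p)^{1/p}$, regarded as a real space. Both contain $\ell_p^2$ isometrically. For some exponents no non-zero index is admissible.

**Proposition 5.1 (Flat norms).** *Let $V=\ell_p^d$ with $d\ge2$ and $p=1$ or $2<p\le\infty$. Then $\Lambda_u$ is non-convex for every $u\ne0$.*

*Proof.* Suppose that $(t,w)$ is regular with coefficients $(0,0)$ and that $\langle u,w\rangle\ne0$. Then $(t,at+w)$ has coefficients $(a,0)$, and (5) equals $a^2(1+\langle u,t\rangle)+a\langle u,w\rangle$. This is negative for small $a$ of suitable sign.

Let $\mathbf e_i,\mathbf e_j$ be distinct unit coordinate vectors. For $p>2$ take $(t,w)=(\mathbf e_i,\mathbf e_j)$. For $p=1$ take $t=(\mathbf e_i\pm\mathbf e_j)/2$ and $w=\mathbf e_i\mp\mathbf e_j$. In both cases the vectors $w$ span $V$, so one of them has $\langle u,w\rangle\ne0$. ∎

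For $1<p<2$ we need an estimate that goes back to Ball et al. (1994) and is inequality (6) in Ricard and Xu (2016). If $t,w$ are Hermitian matrices, $t$ is invertible and $\|t\|_p=1$, then

$$\frac{d^2}{d\tau^2}\operatorname{tr}|t+\tau w|^p\Big|_{\tau=0}\ge p(p-1)\|w\|_p^2.\tag{17}$$

For diagonal matrices this is Hölder's inequality $\sum_i|t_i|^{p-2}w_i^2\ge\|w\|_p^2$.

**Theorem 5.1 (Critical radius of $L_p$ and $S_p$).** *For $1\le p\le2$,*

$$r(L_p)=r(S_p)=r_p:=\sqrt{\frac{(p-1)(5-p)}{2p-1}}.$$

*For $p>2$ both radii are zero.*

*Proof.* By Corollary 4.1 and Proposition 5.1 we may assume $1<p<2$.

*Lower bound.* It suffices to treat the space of Hermitian $d\times d$ matrices for every $d$. Indeed, $\ell_p^d$ embeds as the diagonal, and general matrices embed isometrically by $t\mapsto2^{-1/p}\begin{pmatrix}0&t\\t^*&0\end{pmatrix}$. Inequality (4) then extends to $L_p$ and $S_p$ by density of simple functions and of finite rank operators.

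A line through an invertible matrix contains only finitely many singular ones. By Lemma 4.1 we thus only need to consider invertible $t$ with $\|t\|_p=1$.

Let $Q$ be the Hessian of $\operatorname{tr}|\cdot|^p$ at $t$, divided by $p(p-1)$, and let $(t,v)$ have coefficients $(a,\kappa)$. Euler's identity and the chain rule give

$$Q(t,t)=1,\qquad Q(t,v)=a,\qquad\kappa=(p-1)\big(Q(v,v)-a^2\big).$$

If $a=\kappa=0$ there is nothing to check. Otherwise scale $v$ so that $a^2+\kappa=1$, and put $q=a^2$. By (17),

$$\begin{aligned}\|\kappa t+2av\|_p^2&\le Q(\kappa t+2av,\kappa t+2av)\\&=(1+q)^2+\frac{4q(1-q)}{p-1}=\frac4{r_p^2}-\frac{5-p}{p-1}\Big(q-\frac{p+1}{5-p}\Big)^2.\end{aligned}\tag{18}$$

Hence $r_p\|\kappa t+2av\|_p\le2$, as required by Lemma 4.1.

*Upper bound.* We attain equality in $\ell_p^2$. Put $q=(p+1)/(5-p)\in(0,1)$ and $c=(1+q)r_p/2$. The last identity in (18) shows that $0<c<1$. Let

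$$t=\Big(\big(\tfrac{1+c}2\big)^{1/p},\big(\tfrac{1-c}2\big)^{1/p}\Big),\qquad\bar t=(t_1,-t_2).$$

Here $Q(v,w)=\sum_it_i^{p-2}v_iw_i$, so $Q(\bar t,\bar t)=1$ and $Q(t,\bar t)=c$. We can therefore write $\bar t=ct+\sqrt{1-c^2}\,w$ with $Q(w,w)=1$ and $Q(t,w)=0$. The direction $v=\sqrt q\,t+\sqrt{(1-q)/(p-1)}\,w$ has $a=\sqrt q$ and $\kappa=1-q$, and

$$\kappa t+2av=(1+q)t+2\sqrt{\frac{q(1-q)}{p-1}}\,w=\frac2{r_p}\,\bar t.$$

Since $\|\bar t\|_p=1$, Lemma 4.1 gives $r(\ell_p^2)\le r_p$. ∎

By Ball et al. (1994), $\gamma(L_p)=p-1$ for $1<p\le2$. The ratio $r_p/\sqrt{p-1}$ equals one at $p=2$ and tends to two as $p\to1$. Both constants in Theorem 4.1 are thus optimal.

### *5.2 Numerical Illustration*

Table 1 converts $r_p$ to the traditional confidence level $(1+r_p)/2$. The values are the same in every dimension $d\ge2$.

| $p$ | 1 | 1.1 | 1.25 | 1.5 | 1.75 | 1.9 | 2 | $>2$ |
|---|---|---|---|---|---|---|---|---|
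| Critical radius | 0 | 0.570 | 0.791 | 0.935 | 0.987 | 0.998 | 1 | 0 |
| Confidence level | 0.5 | 0.785 | 0.895 | 0.968 | 0.994 | 0.999 | 1 | 0.5 |

*Table 1: Uniqueness thresholds for geometric expectiles in $\ell_p^d$.*

Several examples in Herrmann et al. (2018) use indices of magnitude $0.98$. This lies below the critical radius exactly when $p_0<p\le2$, where $p_0\approx1.693$. The behaviour around $p=2$ is one-sided. Lowering $p$ slightly costs only about $(2-p)^2/6$ in radius. Raising it by any amount produces, for every non-zero index, a normal mixture whose expectile is not unique.

### *5.3 Equivalent Norms*

In finite dimensions one can always return to a Euclidean norm. In infinite dimensions the obstruction can persist under every equivalent norm.

Let $p_V$ be the supremum of the Rademacher types of a Banach space $V$, and let $q_V$ be the infimum of its cotypes. The theorem of Maurey and Pisier (1976) states that an infinite-dimensional $V$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_{p_V}^d$ and $\ell_{q_V}^d$ for all $d$ and all $\varepsilon>0$.

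**Corollary 5.1 (Renorming).** *Every infinite-dimensional Banach space satisfies $r(V)\le r_{p_V}$, and $r(V)=0$ if $q_V>2$. In particular, no equivalent norm on an infinite-dimensional $L_p$, $1\le p<\infty$, has a larger critical radius than the usual norm.*

*Proof.* Letting $\varepsilon\to0$, the first inequality in (4) passes from $V$ to $\ell_{p_V}^2$ and $\ell_{q_V}^2$. Now apply Theorem 5.1. The numbers $p_V$ and $q_V$ are invariant under renorming, and for $L_p$ they equal $\min(p,2)$ and $\max(p,2)$. ∎

### *5.4 Nearly Euclidean Norms*

For $L_p$ with $p\uparrow2$, the defect $1-\gamma$ is of order $(1-r)^{1/2}$. Smooth perturbations of the circle show that the smaller exponent in Theorem 4.2 is nevertheless needed.

**Proposition 5.2 (Optimality of the exponent).** *For $0\le\delta\le1/30$ let $V_\delta$ be the plane with $\nu(\varphi)=1+\delta\cos4\varphi$. Then*

$$1-\gamma(V_\delta)\ge\frac{8\delta}{(1+\delta)^2},\qquad1-r(V_\delta)=O(\delta^4).$$

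*Proof.* Since $\nu+\nu''\ge1/2$, this defines a norm. The first claim follows from (4) with $x=(1,1)$ and $y=(1,-1)$.

Lemma 4.2 does not use the normalization of the area, and here $k=\nu^3(\nu+\nu'')>0$. By homogeneity it suffices to take $a=\cos(\psi/2)$ and $b=k^{-1/2}\sin(\psi/2)$ in (7), with $|\psi|\le\pi$. This gives $1/r(V_\delta)=\max G_\delta$, where

$$G_\delta(\varphi,\psi)=\Big\|\frac{3+\cos\psi}4\,z+\frac{\sin\psi}{2\sqrt k}\,z'\Big\|$$

is smooth in $(\delta,\varphi,\psi)$. For the Euclidean norm $G_0^2=1-\frac3{16}(1-\cos\psi)^2$, so $G_0\le1-c\psi^4$ for some $c>0$.

By (9), $G_\delta=1+o(\psi^2)$ as $\psi\to0$, for every $\delta$ and $\varphi$. Thus $G_\delta-G_0$ and its first two derivatives in $\psi$ vanish at $\psi=0$, while the third derivative is uniformly $O(\delta)$. Consequently

$$G_\delta\le1-c\psi^4+C\delta|\psi|^3\le1+O(\delta^4).\qquad∎$$

## 6 Conclusion

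Geometric quantiles and geometric expectiles react very differently to a change of norm. Quantiles solve a convex problem for every norm and every index. Expectiles do so for every index only in inner product spaces, and the parallelogram inequality behind their construction characterizes these spaces. For other 2-uniformly convex norms they remain unique up to a critical confidence level, which we determined exactly for $L_p$ and Schatten norms. Beyond that level they can jump as the distribution varies continuously.

Some questions remain open. We have not decided whether uniqueness holds on the sphere $\|u\|_*=r(V)$ when $0<r(V)<1$, and the proof of Theorem 4.4 needs reflexivity. It would also be interesting to know for which norms the factor $\|t\|$ in $\Lambda_u(t)=\|t\|\Phi_u(t)$ can be replaced by another weight, homogeneous of degree one and independent of $u$, that restores convexity for all indices. If the weight may depend on $u$, the loss $\Phi_u^2$ is always convex and reduces to a re-indexed expectile loss in dimension one. It is a natural alternative when a non-Euclidean norm is required.
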